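# Condition-Number-Free Iteration Bounds for Dual Gradient Methods in Model Predictive Pulse Pattern Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that coldstarted dual gradient methods solve the quadratic program of Model Predictive Pulse Pattern Control (MP³C) to a given accuracy in a number of iterations that is bounded independently of its condition number $\kappa$, provided that projections and arithmetic are exact. With at most $n$ transitions per phase in a time window of length $T$, the classic gradient method with its standard step size is within $5n^2T/k$ of the optimal switching times after $k$ iterations, for every weight and every flux error. For $n\ge3$ and $k\ge n^2$ this is tight up to an absolute constant. The fast gradient method with a fixed initial parameter has the same worst case order $1/k$, whereas running the two methods in sequence gives $\mathcal O(k^{-3/2})$. The uniform rates extend to regularized least squares over any fixed polytope. In contrast, the primal classic and fast gradient methods can need more than $\kappa/2$ and $\sqrt\kappa/2$ iterations to reach a fixed accuracy, and warmstarting can bring a dependence on $\kappa$ back into the dual classic method.**

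***Index Terms*—Embedded optimization, model predictive control, dual gradient methods, complexity certification, ill-conditioning.**

## I. Introduction

Medium-voltage converters switch rarely, so their performance depends on the precise placement of each transition. Model Predictive Pulse Pattern Control (MP³C) [1] corrects stator flux errors by shifting the transitions of a precomputed pattern. The shifts solve a quadratic program (QP) in which they carry only a small penalty. This QP is therefore badly conditioned.

Richter, Geyer and Morari [2] found that the domain in which the QP is solved matters greatly. For three transitions per phase, 13 classic gradient steps on a two-dimensional dual met their specification, while the primal fast gradient method of [3] needed about 300. Both problems have condition numbers in the thousands, and [2] leaves the difference unexplained.

We ask whether the condition number limits the dual methods at all. *Does one iteration count deliver a prescribed accuracy in the switching times, however small the penalty?* We show that it does, and we determine this count for the classic method up to an absolute constant.

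### A. MP³C Problem Setup

Phase $p\in\{\mathrm a,\mathrm b,\mathrm c\}$ has $n_p\in\{1,\dots,n\}$ transitions with directions $u_p\in\{-1,1\}^{n_p}$. Their nominal times $\bar t_p$ lie in the truncated monotone cone

$$\mathbb X_p=\{t\in\mathbb R^{n_p}\mid 0\le t_1\le\dots\le t_{n_p}\le T_p\},\qquad T_p\le T .$$

Let $\mathbb P=\prod_p(\mathbb X_p-\bar t_p)$ be the set of feasible shifts. With the unit vectors $c_{\mathrm a}=(1,0)$, $c_{\mathrm b}=(-1,\sqrt3)/2$ and $c_{\mathrm c}=(-1,-\sqrt3)/2$, put

$$A=\begin{bmatrix}c_{\mathrm a}u_{\mathrm a}^T& c_{\mathrm b}u_{\mathrm b}^T& c_{\mathrm c}u_{\mathrm c}^T\end{bmatrix}.$$

For a flux error $\psi_{\rm s,err}$, a DC-link voltage $V_{\rm dc}$ and a weight $q>0$, the QP is

$$\min_{x\in\mathbb P}\ \tfrac12\big\|\psi_{\rm s,err}+\tfrac{V_{\rm dc}}3Ax\big\|^2+\tfrac q2\|x\|^2 .\tag{1}$$

Its solution is $x^*$. Norms without a subscript are Euclidean.

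### B. Requirements on an Iteration Bound

*a) Accuracy:* As in [2], the quantity to be bounded is $\|x_k-x^*\|_\infty$, where $x_k$ is the last primal iterate.

*b) Uniformity:* The bound may depend on the problem only through $n$ and $T$. In particular, it has to cover transients in which the flux error cannot be fully corrected.

*c) Scope:* We assume exact arithmetic and exact projections on $\mathbb P$, as provided by the explicit solution used in [3]. The one-step approximate projection in the hardware design of [2] is not analyzed here.

### C. Review of Existing Bounds

The standard linear rates [4] give iteration counts proportional to $\kappa$ or $\sqrt\kappa$. The known sublinear bounds on the primal error of dual methods [5], [6] are $\mathcal O(k^{-1/2})$ for the classic method and $\mathcal O(k^{-1})$ for the fast method. Their constants contain the norm of the optimal multiplier, and they diverge as $q\to0$ whenever the flux error cannot be fully corrected. Decay rates for a fixed active set are studied in [7].

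In the limit $q=0$, an uncorrectable flux error makes the dual objective unbounded below. Hirai and Sakabe [8] proved that the gradients of the classic method still converge in this situation. The closest result to ours is that of Sakabe [9]. When the conjugate function is finite at the limit, he bounds the gradient error of the classic method by $\mathcal O(k^{-1/2})$, and that of averaged gradients of the fast method by $\mathcal O(k^{-1})$. These results do not treat the strongly convex problems with $q>0$ uniformly in $q$.

We borrow three ideas. Comparing iterates with a sequence that moves along a ray is a device from infeasibility detection [10]. The monotonicity of a tilted objective along that ray appears in [9, Prop. 2.5]. Converting a decrease in function values into small gradients, also by following the fast method with the classic one, is due to Nesterov [11].

### D. Contribution and Outline of the Paper

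Section II rescales the dual problem. Section III shows that the distance to the dual solution can be replaced by the distance to an *anchor*, a point from which the method moves along a straight line without changing the primal iterate. The main step is a quantity that decreases monotonically for every weight. Anchors are then shown to be uniformly bounded for every polytope, with explicit constants for MP³C. Section IV proves lower bounds for the coldstarted dual methods. Section V treats warmstarting and the primal methods, and Section VI lists open problems.

**TABLE I.** Worst case error after $k$ iterations, for $n\ge3$, standard step sizes and a fixed initial parameter of the fast method. The last three rows assume $\kappa\ge8$.

| Domain, start | Method | Error |
|---|---|---|
| dual, cold | classic | $\Theta(\min\{T,n^2T/k\})$ |
| dual, cold | fast | $\mathcal O(n^{3/2}T/k)$ and $\Omega(T/k)$ |
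| dual, cold | fast, then classic | $\mathcal O(n^2T/k^{3/2})$ |
| dual, warm | classic | $\ge T/2$ for $k\le\kappa/4$ |
| primal, cold | classic | $\ge T/360$ for $k\le\kappa/2$ |
| primal, cold | fast | $\ge T/360$ for $k\le\sqrt\kappa/2$ |

## II. Scaled Dual Reformulation

Set $\psi=-3\psi_{\rm s,err}/V_{\rm dc}$ and $\varepsilon=9q/V_{\rm dc}^2$. Up to a constant factor, (1) becomes

$$\min_{x\in\mathbb P}\ G(x)=\tfrac12\|Ax-\psi\|^2+\tfrac\varepsilon2\|x\|^2 .\tag{2}$$

The dual problem is to minimize

$$d(\lambda)=\tfrac\varepsilon2\|\lambda\|^2-\psi^T\lambda+\varphi(\lambda),\tag{3}$$

where

$$\varphi(\lambda)=\max_{x\in\mathbb P}\ \lambda^TAx-\tfrac12\|x\|^2 .\tag{4}$$

The maximizer in (4) is the projection $x(\lambda)=\pi_{\mathbb P}(A^T\lambda)$. We have $\nabla\varphi(\lambda)=Ax(\lambda)$, and the minimizer $\lambda^*$ of $d$ satisfies $x(\lambda^*)=x^*$. By (4), $x(\lambda)$ is the point of least norm in $\{x\in\mathbb P\mid Ax=\nabla\varphi(\lambda)\}$. It therefore depends on $\lambda$ only through $\nabla\varphi(\lambda)$.

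We write

$$L_0=\|A\|^2,\qquad L=L_0+\varepsilon,\qquad \kappa=L/\varepsilon .$$

In MP³C the matrix $A$ has a nontrivial kernel, so $G$ and $d$ have the same condition number $\kappa$. Also, $AA^T=\sum_pn_pc_pc_p^T$ gives $L_0\le3n/2$.

The multiplier of [2] equals $3q\lambda/V_{\rm dc}$. Neither this rescaling nor the padding to constant size in [2] changes the computed switching times. The difficulty is visible in the formula $\lambda^*=(\psi-Ax^*)/\varepsilon$: if $\psi\notin A\mathbb P$, the dual solution moves to infinity as $\varepsilon\to0$.

## III. Uniform Bounds for the Dual Gradient Methods

In Sections III-A and III-B, $\varphi$ in (3) is any convex function whose gradient has a Lipschitz constant $L_0>0$, and $\varepsilon=0$ is allowed. Section III-C returns to (4), and Section III-D specializes to MP³C.

### A. The Gradient Methods

The classic gradient method is

$$\lambda_{k+1}=\lambda_k-\gamma\nabla d(\lambda_k),\qquad \gamma=h/L,\tag{5}$$

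where $0<h<2$ and $h\le2L/(L+\varepsilon)$. The standard choice is $h=1$. We put $\hat h=\min\{h,2-h\}$.

For the fast gradient method [4], let $r=\sqrt{\varepsilon/L}$ and choose $\alpha_0\in(0,1)$ with $\alpha_0\ge r$. Starting from $z_0=\lambda_0$, it iterates

$$\lambda_{k+1}=z_k-\tfrac1L\nabla d(z_k),\qquad z_{k+1}=\lambda_{k+1}+\beta_k(\lambda_{k+1}-\lambda_k),\tag{6}$$

where $\alpha_{k+1}>0$ and $\beta_k$ are given by

$$\alpha_{k+1}^2=(1-\alpha_{k+1})\alpha_k^2+r^2\alpha_{k+1},\tag{7}$$

$$\beta_k=\frac{\alpha_k(1-\alpha_k)}{\alpha_k^2+\alpha_{k+1}}=\frac{1-\alpha_k}{\alpha_k}\cdot\frac{\alpha_{k+1}-r^2}{1-r^2}.\tag{8}$$

Evaluating the quadratic (7) at $r$ and at $\alpha_k$ shows that $r\le\alpha_{k+1}\le\alpha_k$. Since $(1-\alpha_k)(1-r^2/\alpha_k)\le(1-r)^2$, it follows that $0\le\beta_k\le(1-r)/(1+r)$. We will use the following consequence twice.

**Lemma 1** (Scalar Recursion). *Let $\omega_0'=\omega_0\ge0$, $\omega_{k+1}\ge(1-r^2)\omega_k'$ and $\omega'_{k+1}=\omega_{k+1}+\beta_k(\omega_{k+1}-\omega_k)$. Then, for all $k$,*

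$$\omega_k'\ge\omega_k/(1+r)\ge0,\qquad\omega_{k+1}\ge(1-r)\omega_k .$$

*Proof.* The first claim at index $k$ implies the second. The second gives $\omega_{k+1}-\omega_k\ge-r\omega_{k+1}/(1-r)$. With the bound on $\beta_k$, this is the first claim at index $k+1$. □

### B. Convergence Relative to an Anchor

**Definition 1** (Anchor). *A point $\lambda^\circ$ is an anchor if the vector $m=-\nabla d(\lambda^\circ)$ satisfies*

$$m^T\big(\nabla\varphi(\lambda)-\nabla\varphi(\lambda^\circ)\big)\le0\quad\text{for all }\lambda.\tag{9}$$

Fix an anchor and define

$$D(\lambda)=\varphi(\lambda)-\varphi(\lambda^\circ)-\nabla\varphi(\lambda^\circ)^T(\lambda-\lambda^\circ).$$

This function is nonnegative, and by (9) it is nonincreasing in the direction $m$. Hence $D$ and $\nabla D$ vanish on the ray $\lambda^\circ+\theta m$, $\theta\ge0$, and

$$\nabla d(\lambda^\circ+\theta m)=-(1-\varepsilon\theta)m .\tag{10}$$

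Each point of the ray with $\varepsilon\theta\le1$ is again an anchor, with the same function $D$. If $\varepsilon>0$, the ray contains $\lambda^*=\lambda^\circ+m/\varepsilon$, so $\nabla\varphi(\lambda^\circ)=\nabla\varphi(\lambda^*)$.

Let $\nu_k=\lambda^\circ+\theta_km$ be the iterates of either method when it is started at $\lambda^\circ$. They do remain on the ray. For the classic method, (10) gives $\theta_{k+1}=\theta_k+\gamma\rho^k$, where $\rho=1-\gamma\varepsilon\in(0,1]$. For the fast method, write the secondary iterates as $\zeta_k=\lambda^\circ+\theta_k'm$. Then $\theta_{k+1}=\theta'_k+(1-\varepsilon\theta_k')/L$. Lemma 1 with $\omega_k=1-\varepsilon\theta_k$ shows that $\varepsilon\theta_k\le1$ and $\varepsilon\theta'_k\le1$, and by induction

$$0\le\theta_k\le\theta'_k\le\theta_{k+1}.\tag{11}$$

We compare the iterates $\lambda_k$ from an arbitrary start with this reference sequence. Put

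$$w_k=\lambda_k-\nu_k,\quad e_k=\nabla D(\lambda_k),\quad g_k=e_k+\varepsilon w_k,\quad \Phi_k=D(\lambda_k)+\tfrac\varepsilon2\|w_k\|^2 .$$

For (4) with $\varepsilon>0$, the vector $e_k=A(x(\lambda_k)-x^*)$ is the error in the flux correction.

We need the standard inequality [4, Theorem 2.1.5]

$$D(\lambda)\ge D(\lambda')+\nabla D(\lambda')^T(\lambda-\lambda')+\tfrac1{2L_0}\|\nabla D(\lambda)-\nabla D(\lambda')\|^2\tag{12}$$

and the Cauchy–Schwarz estimate

$$\|e+\varepsilon w\|^2/L\le\|e\|^2/L_0+\varepsilon\|w\|^2 .\tag{13}$$

Applying (12) to $\lambda_k$ and $\nu_k$ in both orders, and then (13), yields

$$\tfrac1{2L}\|g_k\|^2\le\Phi_k\le g_k^Tw_k-\tfrac1{2L}\|g_k\|^2 .\tag{14}$$

The same two instances of (12) give $e_k^Tw_k\ge\|e_k\|^2/L_0$. Thus $e_k^Tg_k\ge(L/L_0)\|e_k\|^2$, and

$$\|e_k\|\le(L_0/L)\|g_k\| .\tag{15}$$

**Proposition 1** (Classic Method). *For every anchor and every $k\ge1$, method (5) satisfies*

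$$\|e_k\|\le\frac{\sqrt2\,L_0\|\lambda_0-\lambda^\circ\|}{\hat h\,k},\qquad \|e_k\|^2\le\frac{2L_0^2\,\Phi_0}{\hat hLk}.\tag{16}$$

*Proof.* Let $m_k=\rho^km$ and $a_k=-m_k^Te_k$. By (9), $a_k\ge0$. We have

$$\nabla d(\lambda_k)=g_k-m_k,\qquad w_{k+1}=w_k-\gamma g_k=\rho w_k-\gamma e_k .$$

The proof rests on the quantity

$$J_k=\|g_k\|^2+2a_k .$$

*Step 1: $J_k$ is nonincreasing.* With $\Delta e=e_{k+1}-e_k$, we have $\nabla d(\lambda_{k+1})=\rho\nabla d(\lambda_k)+\Delta e$. Inequality (12), used in both orders, gives $-\gamma\nabla d(\lambda_k)^T\Delta e\ge\|\Delta e\|^2/L_0$. The restriction on $h$ says that $\gamma L_0\le2\rho$. Together these imply

$$\|g_{k+1}-m_{k+1}\|^2\le\rho^2\|g_k-m_k\|^2 .$$

Expanding and cancelling $\|m_{k+1}\|^2=\rho^2\|m_k\|^2$ gives

$$J_{k+1}-2\varepsilon m_{k+1}^Tw_{k+1}\le\rho^2\big(J_k-2\varepsilon m_k^Tw_k\big).$$

Now $m_{k+1}^Tw_{k+1}=\rho^2m_k^Tw_k+\rho\gamma a_k$, so the terms in $m_k^Tw_k$ cancel too. Since $2a_k\le J_k$,

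$$J_{k+1}\le\rho^2J_k+2\rho(1-\rho)a_k\le\rho J_k .$$

*Step 2: $\Phi_k$ decreases by a multiple of $J_{k+1}$.* Apply (12) with $\lambda=\lambda_k$ and $\lambda'=\lambda_{k+1}$, and use $m_k^Te_{k+1}\le-a_{k+1}$. This gives

$$D(\lambda_{k+1})-D(\lambda_k)\le-\gamma e_{k+1}^Tg_k-\gamma a_{k+1}-\tfrac1{2L_0}\|\Delta e\|^2 .$$

Add the identity

$$\tfrac\varepsilon2\|w_{k+1}\|^2-\tfrac\varepsilon2\|w_k\|^2=-\gamma\varepsilon w_{k+1}^Tg_k-\tfrac\varepsilon2\|w_{k+1}-w_k\|^2$$

and use (13) to obtain

$$\begin{aligned}\Phi_k-\Phi_{k+1}&\ge\gamma g_{k+1}^Tg_k+\tfrac1{2L}\|g_{k+1}-g_k\|^2+\gamma a_{k+1}\\&=\tfrac1{2L}\big(h\|g_k\|^2+h\|g_{k+1}\|^2+(1-h)\|g_{k+1}-g_k\|^2+2ha_{k+1}\big)\\&\ge\tfrac{\hat h}{2L}J_{k+1}.\end{aligned}$$

For $h>1$, the last line uses $\|g_{k+1}-g_k\|^2\le2\|g_k\|^2+2\|g_{k+1}\|^2$. Summing and using Step 1 gives $kJ_k\le2L\Phi_0/\hat h$. With (15), this is the second claim.

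*Step 3: $\Phi_k$ is summable.* By the two inequalities in (14),

$$\|w_k\|^2-\|w_{k+1}\|^2\ge2\gamma\Big(\Phi_k+\tfrac{1-h}{2L}\|g_k\|^2\Big)\ge\tfrac{2\hat h}L\Phi_k .$$

Combining the three steps,

$$\frac{L\|w_0\|^2}{2\hat h}\ge\sum_{j=0}^{k-1}\Phi_j\ge\sum_{j=1}^kj(\Phi_{j-1}-\Phi_j)\ge\frac{\hat hk^2}{4L}J_k .$$

The first claim follows from $\|g_k\|^2\le J_k$ and (15). □

**Remark 1.** *For $\varepsilon=0$, an anchor is a point at which $\|\nabla d\|$ attains its infimum. Under this additional hypothesis, Proposition 1 improves the rate $\mathcal O(k^{-1/2})$ of [9, Cor. 3.5] to $\mathcal O(k^{-1})$. The hypothesis always holds for (4), because the range of $\nabla\varphi$ is then the polytope $A\mathbb P$.*

The next proof adapts Nesterov's argument [4, §2.2.1]. Property (11) allows the function to change at every step.

**Proposition 2** (Fast Method). *For every anchor and every $k\ge1$, method (6) satisfies*

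$$\Phi_k\le\frac{2L\|\lambda_0-\lambda^\circ\|^2}{\alpha_0^2k^2}.$$

*Proof.* Let $f_k(w)=D(\zeta_k+w)+\frac\varepsilon2\|w\|^2$. This function is $\varepsilon$-strongly convex, has an $L$-Lipschitz gradient and vanishes at $0$. Since $D$ is nonincreasing along $m$, (11) gives

$$f_k(w_k)\le\Phi_k,\qquad\Phi_{k+1}\le f_k(w_{k+1}).$$

Put $v_k=z_k-\zeta_k$ and $g=\nabla f_k(v_k)$. Then $w_{k+1}=v_k-g/L$, so for every $w$

$$f_k(w_{k+1})\le f_k(w)+g^T(v_k-w)-\tfrac1{2L}\|g\|^2-\tfrac\varepsilon2\|v_k-w\|^2 .\tag{17}$$

Define

$$\bar v_k=w_k+\frac{v_k-w_k}{\alpha_k},\qquad\bar w_{k+1}=w_k+\frac{w_{k+1}-w_k}{\alpha_k}=\bar v_k-\frac g{\alpha_kL},$$

and let $E_{k+1}=\Phi_{k+1}+\frac L2\alpha_k^2\|\bar w_{k+1}\|^2$. Adding (17) at $w=w_k$ and at $w=0$ with weights $1-\alpha_k$ and $\alpha_k$ gives

$$E_{k+1}\le(1-\alpha_k)\Phi_k+\tfrac L2\big(\alpha_k^2\|\bar v_k\|^2-r^2\alpha_k\|v_k\|^2\big).\tag{18}$$

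For $k=0$ we have $\bar v_0=w_0$ and $\Phi_0\le\frac L2\|w_0\|^2$. Hence $E_1\le\frac L2\|w_0\|^2$.

For $k\ge1$, (8) gives $v_k-w_k=\frac{\alpha_k-r^2}{1-r^2}(\bar w_k-w_k)$. With (7), this implies

$$\alpha_k^2\bar v_k=(1-\alpha_k)\alpha_{k-1}^2\bar w_k+r^2\alpha_kv_k ,$$

where the coefficients on the right sum to $\alpha_k^2$. By convexity of $\|\cdot\|^2$, (18) yields $E_{k+1}\le(1-\alpha_k)E_k$.

Finally, let $\Pi_k=\prod_{j=1}^{k-1}(1-\alpha_j)$. By (7), $\alpha_k^2\ge\alpha_0^2\Pi_{k+1}$. Therefore

$$\Pi_{k+1}^{-1/2}-\Pi_k^{-1/2}=\Pi_{k+1}^{-1/2}\big(1-\sqrt{1-\alpha_k}\big)\ge\alpha_0/2 .$$

So $\Pi_k\le4/(\alpha_0k)^2$, and the claim follows from $\Phi_k\le\Pi_kE_1$. □

### C. Application to Polytopes

We now let $\mathbb P$ in (2) be any nonempty polytope and $A$ any nonzero matrix. The dual solution can be arbitrarily far from the origin, but an anchor is always nearby. Part (ii) below is a familiar fact of parametric quadratic programming [12].

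**Proposition 3** (Bounded Anchors). *There are constants $R$ and $M$, depending only on $\mathbb P$ and $A$, such that*

*(i) for all $\psi$ and all $\varepsilon>0$ there is an anchor with $\|\lambda^\circ\|\le R$;*

*(ii) $\|x(\lambda)-x(\lambda')\|_\infty\le M\|Ax(\lambda)-Ax(\lambda')\|$ for all $\lambda,\lambda'$.*

*Proof.* For a face $\mathbb F$ of $\mathbb P$ with normal cone $N_{\mathbb F}$, consider the polyhedron

$$Z_{\mathbb F}=\{(\lambda,x)\mid x\in\mathbb F,\ A^T\lambda-x\in N_{\mathbb F}\}.$$

These finitely many sets do not depend on $\psi$ or $\varepsilon$, and their union is the graph of $x(\cdot)$. By the Minkowski–Weyl theorem, each nonempty $Z_{\mathbb F}$ is the sum of a polytope and its recession cone. Since $\mathbb F$ is bounded, the recession directions have the form $(v,0)$ with $A^Tv\in N_{\mathbb F}$.

Consequently $\lambda^*=\lambda^\circ+v$, where $\lambda^\circ$ lies in a fixed bounded set, $x(\lambda^\circ)=x^*$, and $v^TA(x-x^*)\le0$ on $\mathbb P$. As $-\nabla d(\lambda^\circ)=\varepsilon v$, the point $\lambda^\circ$ is an anchor. This proves (i).

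For each $y\in A\mathbb P$, minimizing $\frac12\|x\|^2$ over $\{x\in\mathbb P\mid Ax=y\}$ is a QP, so it has a Lagrange multiplier. The single-valued map $Ax(\lambda)\mapsto x(\lambda)$ is therefore defined on all of $A\mathbb P$. Its graph is a finite union of polytopes, namely linear images of the $Z_{\mathbb F}$. It is thus affine on finitely many closed pieces that cover a convex set, which proves (ii). □

In what follows, *coldstart* means $\lambda_0=0$, and $x_k=x(\lambda_k)$. The *two-stage method* performs $k$ steps of (6) and then $k$ steps of (5) with $h=1$.

**Theorem 1** (Uniform Rates over a Polytope). *Let $R$ and $M$ satisfy (i) and (ii). For all $\psi$, all $\varepsilon>0$, all $k\ge1$, and $h,\alpha_0$ as in Section III-A, the coldstarted methods satisfy*

$$\begin{aligned}\text{classic:}\quad&\|x_k-x^*\|_\infty\le\sqrt2\,ML_0R/(\hat hk),\\ \text{fast:}\quad&\|x_k-x^*\|_\infty\le2\sqrt{L_0}\,R/(\alpha_0k),\\ \text{two-stage:}\quad&\|x_{2k}-x^*\|_\infty\le2ML_0R/(\alpha_0k^{3/2}).\end{aligned}$$

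*Proof.* The first bound follows from Proposition 1 and (ii).

For the second, note that $x(\nu_k)=x^*$, because $\nabla\varphi(\nu_k)=\nabla\varphi(\lambda^*)$. The function $\varphi$ is the composition of $A^T$ with a convex function whose gradient $\pi_{\mathbb P}$ is 1-Lipschitz. The analogue of (12) for that function gives $D(\lambda_k)\ge\frac12\|x_k-x^*\|^2$. We also have $\|x_k-x^*\|^2\le L_0\|w_k\|^2$. Hence $\Phi_k\ge\frac L{2L_0}\|x_k-x^*\|^2$, and Proposition 2 applies.

For the third, use the point $\nu_k$ of the first stage as the anchor of the second stage. The second stage then begins with $\Phi_0\le2LR^2/(\alpha_0k)^2$. The second inequality in (16), together with (ii), completes the proof. □

### D. Application to MP³C

The projection separates by phases. The block of $x(\lambda)$ for phase $p$ is $x_p(c_p^T\lambda)$, where

$$x_p(s)=\pi_{\mathbb X_p}(\bar t_p+su_p)-\bar t_p .$$

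Let $y_p(s)=u_p^Tx_p(s)$. We use [2, Theorem 1], which states that $\pi_{\mathbb X_p}$ is the projection on the monotone cone followed by componentwise clipping to $[0,T_p]$.

**Lemma 2** (Response of One Phase). *For $s\le s'$,*

$$\|x_p(s')-x_p(s)\|_\infty\le y_p(s')-y_p(s).\tag{19}$$

*Moreover, $x_p$ is constant on $[nT,\infty)$, where it maximizes $u_p^Tx$ over $\mathbb X_p-\bar t_p$. It is also constant on $(-\infty,-nT]$, where it minimizes $u_p^Tx$.*

*Proof.* The projection on the monotone cone replaces the entries by their means over blocks of consecutive indices. The real line splits into finitely many intervals on which the blocks, and the set of clipped blocks, are fixed. For a block $I$, let $\sigma_I$ be the sum of the entries of $u_p$ in $I$. Inside each interval, the entries of $x_p$ in an unclipped block have slope $\sigma_I/|I|$, and all other entries have slope zero. Hence

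$$y_p'=\sum_{I\text{ unclipped}}\sigma_I^2/|I| .$$

Since the $\sigma_I$ are integers, $\|x'_p\|_\infty\le y_p'$. Integration gives (19).

If $|s|>nT$ and $\sigma_I\ne0$, the mean of block $I$ is shifted by more than $T$, so the block is clipped. Thus $x_p'=0$ for such $s$. The extremal properties follow by letting $s\to\pm\infty$, since $x_p(s)$ maximizes $su_p^Tx-\frac12\|x\|^2$. □

**Proposition 4** (Explicit Constants). *In MP³C, (i) and (ii) hold with $R=2nT$ and $M=2/\sqrt3$.*

*Proof.* Let $S=nT$ and $s_p^*=c_p^T\lambda^*$. These three numbers sum to zero. Choose two that are both nonnegative or both nonpositive, clip them to $[-S,S]$, and adjust the third to keep the sum zero. Call the result $s^\circ$. For each phase, one of the following holds:

$$s_p^\circ=s^*_p,\qquad S\le s_p^\circ\le s_p^*,\qquad s^*_p\le s_p^\circ\le-S .$$

Define $\lambda^\circ$ by $c_p^T\lambda^\circ=s^\circ_p$. Then $\frac32\|\lambda^\circ\|^2=\|s^\circ\|^2\le6S^2$, so $\|\lambda^\circ\|\le2S$. Lemma 2 gives $x(\lambda^\circ)=x^*$ and, for all $x\in\mathbb P$,

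$$(\lambda^*-\lambda^\circ)^TA(x-x^*)=\sum_p(s_p^*-s_p^\circ)\,u_p^T(x_p-x^*_p)\le0 .$$

Since $-\nabla d(\lambda^\circ)=\varepsilon(\lambda^*-\lambda^\circ)$, this proves (i).

For (ii), let $\Delta_p=y_p(c_p^T\lambda)-y_p(c_p^T\lambda')$. The numbers $c_p^T(\lambda-\lambda')$ sum to zero and each $y_p$ is nondecreasing. Hence $\min_p\Delta_p\le0\le\max_p\Delta_p$. Summing over the three unordered pairs of phases,

$$\Big\|\sum_pc_p\Delta_p\Big\|^2=\tfrac12\sum_{\{p,p'\}}(\Delta_p-\Delta_{p'})^2\ge\tfrac34\big(\max_p\Delta_p-\min_p\Delta_p\big)^2\ge\tfrac34\max_p\Delta_p^2 .$$

Now apply (19). □

This gives our main result.

**Theorem 2** (Uniform Rates for MP³C). *Consider any instance of (1), with any weight $q>0$ and any flux error. Let $h$ and $\alpha_0$ be as in Section III-A. For all $k\ge1$, the coldstarted dual methods with exact projections satisfy*

$$\begin{aligned}\text{classic:}\quad&\|x_k-x^*\|_\infty\le5n^2T/(\hat hk),\\ \text{fast:}\quad&\|x_k-x^*\|_\infty\le5n^{3/2}T/(\alpha_0k),\\ \text{two-stage:}\quad&\|x_{2k}-x^*\|_\infty\le7n^2T/(\alpha_0k^{3/2}).\end{aligned}$$

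*Proof.* Insert Proposition 4 and $L_0\le3n/2$ into Theorem 1, and use $2\sqrt6<5$ and $4\sqrt3<7$. □

**Remark 2.** *The last two bounds are free of $\kappa$ when $\alpha_0$ is fixed. For example, $\alpha_0=1/2$ is admissible for all $\kappa\ge4$. They are not free of $\kappa$ for the constant momentum choice $\alpha_0=\kappa^{-1/2}$.*

## IV. Tightness of the Bounds

Fix $h\in(0,2)$ or $\alpha_0\in(0,1)$. Let $\mathcal E(k)$ be the supremum of $\|x_k-x^*\|_\infty$ for the coldstarted dual method, taken over all instances with given $n$ and $T$ for which this parameter is admissible.

It suffices to exhibit errors at $\varepsilon=0$ with $\psi\in A\mathbb P$, measured against the least-norm solution $x^\dagger$ of $Ax=\psi$ in $\mathbb P$. Indeed, for fixed $k$ the iterate $x_k$ is continuous in $\varepsilon$. Moreover, $G(x^*)\le G(x^\dagger)$ implies $\|x^*\|\le\|x^\dagger\|$ and $Ax^*\to\psi$, so $x^*\to x^\dagger$ as $\varepsilon\to0$.

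For odd $\ell\le n$, define the pattern $\mathcal P_\ell$ by $\bar t_p=0$, $T_p=T$, $u_{\mathrm b}=u_{\mathrm c}=1$ and

$$u_{\mathrm a}=(1,\ 1,-1,\ \dots,\ 1,-1)\in\mathbb R^\ell .$$

A three-level converter can realize these directions. Coinciding nominal times are admitted in [2], and by continuity they can also be separated slightly.

For this pattern $L_0=\ell+\frac12$. All partial sums of $u_{\mathrm a}$ are at least one and the total is one. By the optimality conditions for projection on the monotone cone, all entries of $x_{\mathrm a}(s)$ equal $s/\ell$ for $0\le s\le\ell T$.

Take $\psi=(B,\delta)$ with $B,\delta>0$, and write $\lambda=(\xi,\eta)$. On the wedge $\mathbb W=\{0\le\sqrt3\eta\le\xi\le\ell T\}$ we have $x_{\mathrm b}=x_{\mathrm c}=0$ and, for $\varepsilon=0$,

$$\nabla d(\lambda)=(\xi/\ell-B,\ -\delta).\tag{20}$$

If $\delta\le\sqrt3B$ and $B+\delta/\sqrt3\le T$, then $\psi\in A\mathbb P$ and $x^\dagger_{\mathrm b}\ge2\delta/\sqrt3$, with equality for $\ell=1$. Phase 'b' responds only after the method has crossed the wedge, and the slope that drives this crossing is just $\delta$.

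**Theorem 3** (Lower Bounds in the Dual Domain).

*(a) For the classic method, $n\ge3$ and $k\ge1$,*

$$\mathcal E(k)\ge\frac{n^2T}{2n^2+4hk}.$$

*(b) For the fast method and $n\ge1$, $\ \liminf_{k\to\infty}k\,\mathcal E(k)\ge T/12$.*

*Proof.* (a) Let $\ell$ be the largest odd number not exceeding $n$, so that $\ell\ge3n/4$. Put $B=3T/4$ and $\tau=\gamma/\ell$. Then $\tau<1$ and $\tau\le2h/n^2$. As long as (20) applies, the iterates are

$$\xi_j=\ell B\big(1-(1-\tau)^j\big),\qquad\eta_j=j\gamma\delta .$$

Choose $\delta=\xi_k/(\sqrt3k\gamma)$, which is at most $B/\sqrt3$. Since $\xi_j$ is concave in $j$, all of $\lambda_0,\dots,\lambda_k$ lie in $\mathbb W$. The error in phase 'b' is therefore at least

$$\frac{2\delta}{\sqrt3}=\frac T2\cdot\frac{1-(1-\tau)^k}{\tau k}\ge\frac T{2(1+\tau k)},$$

where we used $(1-\tau)^k\le1/(1+\tau k)$.

(b) Take $\ell=1$ and $B=T/2$, so that $1/L=2/3$. With $r=0$ and $\tau_j=1/\alpha_j$, we have $\tau_{j+1}=\frac12+(\frac14+\tau_j^2)^{1/2}$ and $\beta_j=(\tau_j-1)/\tau_{j+1}$. Thus $\beta_j$ increases to one. We first run (6) with formula (20) used everywhere, and write the secondary iterates as $z_j=(\xi_j,\frac23\delta b_j)$.

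Let $B+\chi_j$ be the first coordinate of $\lambda_j$, and put $\Delta_j=\chi_j-\chi_{j-1}$ with $\Delta_0=0$. The recursion $\chi_{j+1}=(\chi_j+\beta_{j-1}\Delta_j)/3$ gives

$$2\chi_{j+1}^2+\Delta_{j+1}^2\le\tfrac13\big(2\chi_j^2+\Delta_j^2\big).$$

Hence $|\xi_j-B|\le3^{(1-j)/2}B$. Directly, $|\xi_1-B|\le B/3$. So $0.4B\le\xi_j\le1.6B$ for all $j\ge1$.

In the second coordinate, $b_0=0$, and the increments $\upsilon_j=b_j-b_{j-1}$ obey $\upsilon_j=1+\beta_{j-1}\upsilon_{j-1}$ with $\upsilon_0=1$. They increase to infinity. Consequently,

$$b_j/b_K\le j/K\ \ (j\le K),\qquad b_K\le K\upsilon_{K+1},\qquad b_K/K\to\infty .$$

For large $K$ choose $\delta=\sqrt3\xi_K/(2b_K)=o(1/K)$. This places $z_K$ on the edge $c_{\mathrm b}^T\lambda=0$ of $\mathbb W$. An earlier point $z_j$ lies in $\mathbb W$ if $\xi_j/\xi_K\ge j/K$. For $j\le K/4$ this follows from the range of $\xi_j$. For $K/4<j<K$ it follows from the geometric convergence of $\xi_j$. The true iterates therefore agree with those above up to $z_{K+1}$.

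The momentum now carries the method over the edge:

$$s:=c_{\mathrm b}^Tz_{K+1}=\frac{\xi_K\upsilon_{K+1}}{2b_K}-\frac{\xi_{K+1}-\xi_K}2\ge\frac{B/2-o(1)}K .$$

At $z_{K+1}$ we have $x_{\mathrm a}=\xi_{K+1}$, $x_{\mathrm b}\le s$ and $x_{\mathrm c}=0$. Thus $c_{\mathrm b}^T\nabla d(z_{K+1})\le s+o(1/K)$, and

$$c_{\mathrm b}^T\lambda_{K+2}\ge s/3-o(1/K)\ge\frac{T/12-o(1)}K .$$

The shift of phase 'b' at iteration $K+2$ obeys the same final lower bound, whereas $x_{\mathrm b}^\dagger=o(1/K)$. □

Together with Theorem 2 and the trivial bound $\mathcal E(k)\le T$, part (a) shows that

$$\mathcal E(k)=\Theta\big(\min\{T,\ n^2T/k\}\big)$$

for the classic method with $h=1$ and $n\ge3$. Part (b) shows that acceleration does not improve the order in $k$. This is consistent with the experiments of [2], in which the fast method gained on average but not in the worst case. For fixed $n$, the two-stage method has a strictly better worst case order than either of its components.

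## V. Warmstarting and the Primal Domain

### A. Warmstarting

Theorem 2 uses the fact that the origin is close to an anchor. The optimal multiplier of a neighboring problem need not be.

**Proposition 5** (Warmstart). *Consider the pattern $\mathcal P_1$ with $0<\delta<T$, $0<\varepsilon\le\delta/(2T)$ and $\psi=(T-\delta,0)$. Start (5) at the optimal multiplier for the flux error $(T+\delta,0)$. Then $\|x_k-x^*\|_\infty\ge\delta$ for all $k\le\kappa/(4h)$.*

*Proof.* Substitution into $\nabla d=0$ shows that $\lambda_0=(\delta/\varepsilon,0)$ and $x^*_{\mathrm a}=(T-\delta)/(1+\varepsilon)$. At a point $(\xi,0)$ with $T\le\xi\le\delta/\varepsilon$, we have $x_{\mathrm a}=T$ and $\nabla d=(\varepsilon\xi+\delta,0)$. Each step thus reduces $\xi$ by at most $2\gamma\delta$. Since $\delta/\varepsilon-T\ge\delta/(2\varepsilon)$, we still have $\xi\ge T$ for $k\le1/(4\gamma\varepsilon)=\kappa/(4h)$. □

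### B. Gradient Methods in the Primal Domain

The coldstarted primal methods begin at $x_0=z_0=0$ and iterate

$$x_{j+1}=\pi_{\mathbb P}\big(z_j-\tfrac1L\nabla G(z_j)\big),\qquad z_{j+1}=x_{j+1}+\beta_j(x_{j+1}-x_j).\tag{21}$$

The classic method has $\beta_j=0$. The fast method uses (7) and (8) with any admissible $\alpha_0$. A single projection can create an error in the kernel of $A$, where the curvature of $G$ is only $\varepsilon$.

**Theorem 4** (Lower Bound in the Primal Domain). *There is a pattern with $(n_{\mathrm a},n_{\mathrm b},n_{\mathrm c})=(3,1,1)$ for which the following holds whenever $\kappa\ge8$. Let $1\le k\le\kappa/2$ for the classic method, or $1\le k\le\sqrt\kappa/2$ for the fast method. Then there is a flux error for which (21) gives*

$$\|x_k-x^*\|_\infty\ge T/360 .$$

*Proof.* Take $T_p=T$, $u_{\mathrm a}=(1,-1,1)$, $u_{\mathrm b}=u_{\mathrm c}=1$ and

$$\bar t_{\mathrm a}=(T/6,\,T/2,\,5T/6),\qquad\bar t_{\mathrm b}=T/2,\qquad\bar t_{\mathrm c}=0 .$$

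Then $AA^T=\operatorname{diag}(7/2,3/2)$, so $\kappa\ge8$ means $\varepsilon\le1/2$ and $L\le4$. Let $\psi=B(2,-1/\sqrt3)$ with $B>0$. We first run (21) with $\mathbb P$ replaced by the half-space $\{x_{\mathrm c}\ge0\}$. The iterates are then proportional to $B$ and have the form $(\sigma u_{\mathrm a},x_{\mathrm b},x_{\mathrm c})$.

*Kernel component.* The vector $v=(u_{\mathrm a}/3,1,1)$ satisfies $Av=0$, $\|v\|^2=7/3$ and $\|v\|_1=3$. Put $\omega_j=v^Tx_j$. The projection can only increase $x_{\mathrm c}$, so $\omega_{j+1}\ge(1-1/\kappa)v^Tz_j$. Since $c_{\mathrm c}^T\psi=-B/2$, the first projection is active and gives $\omega_1=B/(2L)\ge B/8$.

For the classic method, $\omega_{j+1}\ge(1-1/\kappa)\omega_j\ge0$. For the fast method, Lemma 1 gives $\omega_{j+1}\ge(1-\kappa^{-1/2})\omega_j\ge0$. In both cases, Bernoulli's inequality and the restriction on $k$ yield

$$0\le\omega_j\le2\omega_k\quad(j\le k),\qquad B\le16\,\omega_k .$$

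*Range component.* The standard inequality for a projected gradient step [4, §2.2.3] gives

$$G(x_{j+1})+\tfrac L2\|x_{j+1}-x_j\|^2\le G(x_j)+\tfrac L2\|z_j-x_j\|^2 .$$

As $0\le\beta_j\le1$, this implies $G(x_j)\le G(0)$. Hence $\|Ax_j\|\le2\|\psi\|\le4.2B$.

*Feasibility.* We have $x_j=A^T(AA^T)^{-1}Ax_j+\frac37\omega_jv$. For $j\le k$, its components therefore satisfy

$$|\sigma|\le1.2B+\tfrac17\omega_j\le20\,\omega_k,\qquad|x_{\mathrm b}|,|x_{\mathrm c}|\le2.5B+\tfrac37\omega_j\le41\,\omega_k .$$

Choose $B$ so that $\omega_k=T/120$. Then $|\sigma|\le T/6$ and $|x_{\mathrm b}|,|x_{\mathrm c}|\le T/2$, so $x_0,\dots,x_k\in\mathbb P$. A projection on the half-space that lies in $\mathbb P$ is also the projection on $\mathbb P$. These are thus the true iterates of (21).

*The solution.* The unconstrained minimizer $\hat x=A^T(AA^T+\varepsilon I)^{-1}\psi$ satisfies $v^T\hat x=0$ and $G(\hat x)\le G(0)$, so it obeys the same component bounds. Since $\varepsilon\le1/2$,

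$$\hat x_{\mathrm c}=\frac B{3+2\varepsilon}-\frac B{7/2+\varepsilon}\ge0 .$$

Therefore $x^*=\hat x$, and $\|x_k-x^*\|_\infty\ge\omega_k/\|v\|_1=T/360$. □

For $T=5$ ms, this error exceeds the 10 µs tolerance of [2]. Theorems 2 and 4 thus answer, in the worst case sense, the question left open there. Both domains have directions of curvature $\varepsilon$. In the primal domain, a displacement along them is itself an error in the switching times. In the dual domain, the part of the path that grows without bound as $q\to0$ follows a ray on which the switching times are already optimal.

## VI. Future Work

Our bounds do not certify the 13 iterations observed in [2], and no bound over all instances and weights can. For $n=3$, $h=1$, $T=5$ ms and a tolerance of 10 µs, Theorem 3 requires more than 1000 iterations. A certificate close to the observed count must restrict the operating conditions.

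It remains open whether a uniform rate survives approximate projections and fixed-point rounding. We have also not determined the exact dependence on $n$ for the fast method, or the exact order in $k$ for the two-stage method.
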